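# Optimal Correlated Equilibria in Extensive-Form Games: A Dichotomy for Forbidden Information Patterns, and Tractability Beyond Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Computing an optimal *extensive-form correlated equilibrium (EFCE)*, *extensive-form coarse correlated equilibrium (EFCCE)*, or *normal-form coarse correlated equilibrium (NFCCE)* is NP-hard once a game has chance moves or a third player. Farina and Sandholm proved that all three problems are tractable in two-player *triangle-free* games, which are defined by forbidding one pattern of connections among four information sets. We determine all finite sets of forbidden patterns that have this effect, for every fixed number of players. If one of the patterns is a forest with at most three leaves per component, then the correlation plans admit a linear program of polynomial size, and all three problems are solvable in polynomial time. Otherwise no such linear program exists, and all three problems are NP-hard. The tractable side includes all games with public monitoring. We also prove tractability under a weaker condition that depends on the solution concept. For each of the three concepts, it covers games whose correlation plans require linear programs of size $2^{\Omega(\sqrt{|\Gamma|})}$, where $|\Gamma|$ is the size of the game tree.

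## 1 Introduction

A mediator who makes private, nonbinding recommendations can lead selfish players to outcomes that no Nash equilibrium achieves [4, 23]. In sequential games, the standard solution concepts for such a mediator are EFCE [26], EFCCE [12], and NFCCE [23]. They differ in when a player must decide whether to obey. One equilibrium of each kind can be found in polynomial time [18]. Finding one that is *optimal* for a linear objective, such as social welfare, is NP-hard in general [26, 12, 6].

The known tractable cases come from restricting what the players observe. Von Stengel and Forges [26] handled two-player games without chance. Farina and Sandholm [13] extended this to two-player triangle-free games, which include those with public chance moves. Zhang, Farina, Celli, and Sandholm [27] allowed more players, with a running time exponential in the number of private states per public state. Each of these results writes the feasible *correlation plans* as a small linear program.

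In this paper we identify which forbidden patterns make optimal correlation tractable. Triangle-freeness forbids a four-vertex path in the graph of connected information sets. Let $\mathcal S$ be the class of forests in which every component has at most three leaves. For every fixed number of players, we prove the following.

- **A dichotomy (Theorem 5).** Forbidding any graph in $\mathcal S$ yields a polynomial-size linear program for the correlation plans. It also yields polynomial-time algorithms for optimal EFCE, EFCCE, and NFCCE. Forbidding finitely many graphs outside $\mathcal S$ yields no such program and leaves all three problems NP-hard.
- **A weaker sufficient condition (Theorem 4).** For a polynomial-time algorithm, it is enough that a *conflict graph* attached to the solution concept excludes a member of $\mathcal S$ as an induced subgraph.
- **Tractability beyond linear programs (Theorem 6).** The weaker condition holds in games that admit no polynomial-size linear program for their correlation plans. It also gives a class of signaling games in which optimal NFCCE and EFCCE are tractable while optimal EFCE is NP-hard.

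```
triangle-free,       Thm 1                              Thm 5
public monitoring  ========>  avoids a pattern in S   =========>  small LP
                                       ||  Lemma 1
                     Thm 2             \/             Thms 3, 4
pairwise pooling   ========>  conflict graph excludes =========>  polynomial
                                  a graph in S                    time
```
*Figure 1: How the results fit together.*

The polynomial-time theorem of [13] is the case of two players and a four-vertex path. Our linear program uses auxiliary variables. We do not claim that the von Stengel–Forges polytope stays exact in the larger class.

We reduce equilibrium computation to linear optimization over pure profiles, as in [24, 20]. We then encode that problem as a maximum-weight independent set problem, as is done in probabilistic inference [19]. The class $\mathcal S$ is familiar from independent sets [2] and from other forbidden-subgraph problems [21]. Gartland et al. [15] find independent sets in quasi-polynomial time when a member of $\mathcal S$ is excluded, which would not recover the theorem of [13]. The polynomial algorithms of [1, 9] exclude large bicliques, which conflict graphs may contain. We therefore give a routine tailored to games. It borrows strip decompositions and their reduction to matching from [10, 8, 5], and recursion with a bounded boundary from [1]. The fact about games that drives it is that conditioning on a few *sequences* of an optimal profile removes every small obstruction.

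## 2 Preliminaries

**Extensive-form games.** A game $\Gamma$ has $n$ players, possibly chance, perfect recall, and rational data. Its number of nodes is $|\Gamma|$. For a leaf $z$, let $u_i(z)$ be the utility of Player $i$, and let $p(z)$ be the product of the chance probabilities on the way to $z$.

A *sequence* of a player is the set of her (information set, action) pairs on a path from the root. We write $\sigma_i(h)$ for Player $i$'s sequence at node $h$, $\sigma(I)$ for the parent sequence of information set $I$, and $(I,a)$ for the sequence ending with that pair. The set $\Sigma$ of all nonempty sequences is a forest under the prefix order. An information set $I$ *precedes* $I'$ if $\sigma(I')$ contains a pair at $I$.

Information sets $I,J$ of different players are *connected*, written $I\rightleftharpoons J$, if some path from the root meets both. This remains true if either is replaced by an information set that precedes it.

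**Events and correlation plans.** An *event* is a tuple of sequences, one per player, identified with their union. In particular, each sequence is an event. So is $\sigma(z)=(\sigma_1(z),\dots,\sigma_n(z))$. An event *visits* $I$ if it contains a pair at $I$. Two events *conflict at* $I$ if they contain different actions at $I$. An event is *relevant* if any two information sets of different players that it visits are connected. The family of relevant events is $\mathcal E^{\rm rel}$.

A pure profile $x$ *plays* an event if it takes all of the event's actions. A distribution over pure profiles induces a *correlation plan* $\xi$, where $\xi[E]$ is the probability that $E$ is played. For a family $\mathcal E$ of events, $\Xi(\mathcal E)$ is the polytope of correlation plans restricted to $\mathcal E$. For two players, $\Xi:=\Xi(\mathcal E^{\rm rel})$ is the polytope studied in [13].

**Equilibria.** We use the trigger formulation of [12, 27]. A *trigger* $\tau$ of Player $i$ has a sequence $\sigma_\tau$ and a set of leaves $L_\tau$.

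- NFCCE has one trigger per player, with $\sigma_\tau=\varnothing$ and $L_\tau$ the set of all leaves.
- EFCCE has one trigger per information set $I$, with $\sigma_\tau=\sigma(I)$ and $L_\tau$ the leaves below $I$.
- EFCE has one trigger per sequence $(I,a)$, with $\sigma_\tau=(I,a)$ and $L_\tau$ the leaves below $I$.

A *deviation* $y$ is a pure continuation of Player $i$ from $I$ (from the root, for NFCCE). Let $y[z]=1$ if it takes all of her actions from there to $z$, and $y[z]=0$ otherwise. A distribution is an equilibrium if, for all $\tau$ and $y$,

$$\sum_{z\in L_\tau}p(z)u_i(z)\,y[z]\,\xi[\sigma_\tau,\sigma_{-i}(z)]\ \le\sum_{z\in L_\tau:\ \sigma_\tau\subseteq\sigma_i(z)}p(z)u_i(z)\,\xi[\sigma(z)].\tag{1}$$

For a concept $c$, let $\mathcal E^c\subseteq\mathcal E^{\rm rel}$ consist of $\Sigma$, the events $\sigma(z)$, and the *trigger events* $(\sigma_\tau,\sigma_{-i}(z))$ with $z\in L_\tau$. Expected utilities are linear functions on $\Xi(\mathcal E^c)$.

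**Graphs.** For a vertex set $X$, $N(X)$ is the set of vertices with a neighbor in $X$, and $N[X]=N(X)\cup X$. Two sets are *anticomplete* if they are disjoint and no edge joins them. We use three kinds of graphs:

- $P_t$ is the path on $t$ vertices.
- The *long claw* $S_t$ is a center with three pendant paths of $t$ further vertices each.
- The *net* $\mathrm{Net}_t$ is a triangle with such a pendant path at each corner.

We write $kH$ for $k$ disjoint copies of $H$. Every member of $\mathcal S$ is an induced subgraph of some $kS_t$. A graph is *$H$-free* if it has no induced copy of $H$.

## 3 Decomposing the Conflicts Between Events

Three examples show what an algorithm has to handle.

**First example.** Given a bipartite graph $F$, let $\Gamma_F$ be the following game. Chance draws a uniformly random edge. Each player learns only the endpoint on her side and chooses a bit. The information sets are the vertices of $F$, and they are connected exactly when they are adjacent. If $F$ is a long cycle, the game is not triangle-free. Still, fixing the bits at two vertices cuts the rest into independent pieces.

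**Second example.** Chance draws a vertex of the complete graph $K_m$. Player 1 observes it and announces an incident edge. Player 2 hears only the edge and chooses a bit. Fixing a few actions no longer disconnects anything. However, each vertex uses one edge and each edge serves at most two vertices, so coordinating the players is a matching problem.

**Third example.** In $\Gamma_F$ with $F$ a subdivided graph of maximum degree three, the players can be rewarded for finding a maximum cut. No bounded subdivision length makes this easy.

### 3.1 Two Sufficient Conditions

Two distinct information sets of one player are *parallel* if neither precedes the other and their parent sequences do not conflict. A set of information sets is *parallel* if any two members that belong to the same player are parallel.

**Definition 1 (Patterns).** A game *contains the pattern* $H$ if $H$ is a subgraph, not necessarily induced, of the graph formed by $\rightleftharpoons$ on some parallel set. Otherwise it *avoids* $H$.

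Recall from [13] that a two-player game is triangle-free if there are no distinct $I_1,I_2$ of Player 1 and distinct $J_1,J_2$ of Player 2 with $\sigma(I_1)=\sigma(I_2)$, $\sigma(J_1)=\sigma(J_2)$, and $J_1\rightleftharpoons I_1\rightleftharpoons J_2\rightleftharpoons I_2$.

A game has *public monitoring* if it proceeds in rounds as follows. All players act simultaneously, and then a public signal is announced. The signal may depend on the whole history, including hidden chance moves. Each player observes only the signals and her own actions.

**Theorem 1.** *(a) A two-player game is triangle-free if and only if it avoids $P_4$. (b) Every $n$-player game with public monitoring avoids $P_{2^n}$.*

The second example contains every member of $\mathcal S$ once $m$ is large. It calls for a finer object.

**Definition 2 (Conflict graph).** The graph $G(\mathcal E)$ has vertex set $\mathcal E$. Two events are adjacent if they conflict.

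**Lemma 1.** *If $G(\mathcal E^{\rm rel})$ has an induced subgraph $F$ isomorphic to $kS_{2t+2}$ or $k\mathrm{Net}_{2t+2}$, then the game contains the pattern $kS_t$. Moreover, for each edge of the pattern, some event in $F$ visits both of its ends.*

Thus avoiding a pattern in $\mathcal S$ implies excluding an induced member of $\mathcal S$ from the conflict graph. The following games show that the converse fails.

**Definition 3 (Pairwise pooling).** A two-player game is *pairwise pooling* if:

- chance moves only at the root, where it draws a *state*;
- each information set of Player 1 lies within one state; and
- each information set of Player 2 meets at most two states in which Player 1 has a move.

Its *three-player version* is the game without chance in which a third player chooses the state.

**Theorem 2.** *(a) In a pairwise pooling game, $G(\mathcal E^{\rm NFCCE})$ is $S_6$-free. So is $G(\mathcal E^{\rm EFCCE})$ if each player moves at most once in every play. (b) In the three-player version, $G(\mathcal E^c)$ is $2S_6$-free for all three concepts $c$.*

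For fixed $n$ and a fixed forbidden graph, both conditions can be checked in polynomial time by enumeration. The proofs for this subsection are in Appendix A.

### 3.2 Computation of the Decomposition

Let $G=G(\mathcal E)$, where $\Sigma\subseteq\mathcal E$. The events played by a profile form an independent set of $G$. Conversely, every independent set is played by some profile. We use two ways of breaking up $G$.

**Splits.** Let $b$ be a constant, fixed in Appendix B. A *cell* is a single vertex, or a component of $G-N(R)$ for some $R\subseteq\Sigma$ with $|R|\le b$. There are polynomially many cells.

A *split* of a vertex set $W$ is the list of components of $G[W]-N(Q)$, where $Q\subseteq\Sigma$ and $|Q|\le b$, provided that all these components are cells. A split of a cell is *proper* if all its parts are smaller than the cell. A *split tree* splits $V(G)$, and then recursively applies a proper split to every part with more than one vertex. Its singleton parts form an independent set.

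**Strips.** A *strip decomposition* of a graph (called an *extended* strip decomposition in [10, 8]) has a simple *host* graph. It partitions the vertices into possibly empty sets $\eta(p),\eta(pq),\eta(pqr)$, indexed by the vertices, edges, and triangles of the host. Each $\eta(pq)$ has two subsets $\eta(pq,p)$ and $\eta(pq,q)$, its *interfaces* at $p$ and at $q$. Different interfaces at the same host vertex are completely joined to each other. Every other edge between different parts joins $\eta(pq,p)$ to $\eta(p)$, or joins $\eta(pqr)$ to $\eta(pq,p)\cap\eta(pq,q)$.

In an *orientation*, each host vertex selects at most one incident edge. The interface $\eta(pq,p)$ is *closed* unless $p$ selects $pq$. The *particles* of the orientation are:

- $\eta(p)$, for each $p$ that selects nothing;
- for each edge $pq$, the set $\eta(pq)$ minus its closed interfaces, together with $\eta(p)$ if $p$ selects $pq$, with $\eta(q)$ if $q$ does, and with all sets $\eta(pqr)$ if both do;
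- $\eta(pqr)$, for each triangle in which no edge is selected by both ends.

A particle of the decomposition is a particle of some orientation. We use the following published theorem.

**Fact 1 (Bourneuf, Masaříková, Nadara, and Pilipczuk [5]).** *For each $t$ there are a constant $d_t$ and a polynomial-time algorithm with the following property. Given a graph $G'$ with nonnegative vertex weights, it returns either an induced $S_t$, or a set $X$ of at most $d_t$ vertices and a strip decomposition of $G'-N[X]$ in which every particle has at most half of the total weight of $G'$.*

Given nonnegative weights on $\mathcal E$, our algorithm computes an independent set $B(U)\subseteq U$ for each cell $U$.

1. Build a list $\mathcal D$ of strip decompositions. For all $R,R',Z\subseteq\Sigma$ of size at most $b$, run Fact 1 on $G-N(R)$, with weight one on $Z$ and zero elsewhere. If it returns $X$ and a decomposition, add the following decomposition of $G-N(R\cup R')$ to $\mathcal D$. Restrict the returned decomposition to the components that avoid $N[X]$, and give each other component its own isolated host vertex.
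2. Process the cells $U$ in order of increasing size. If $|U|=1$, set $B(U)=U$. Otherwise:
   - (a) For $W\subseteq U$, define $B_U(W)$ as the heaviest set $\bigcup_C B(C)$ over the splits of $W$ whose parts $C$ are all smaller than $U$. If there is no such split, it is empty.
   - (b) For each decomposition in $\mathcal D$, find the orientation that maximizes the weight of $\bigcup_A B_U(A\cap U)$, where $A$ ranges over its particles. This is a matching problem.
   - (c) Let $B(U)$ be the heaviest of these sets and $B_U(U)$.
3. Return the heaviest set $\bigcup_C B(C)$ over the splits of $V(G)$.

**Theorem 3.** *Fix $n$, $k$, and $t\ge2$. There is a constant $b$ such that the following hold whenever $G$ is $kS_t$-free.*

*(a) The algorithm returns a maximum-weight independent set in polynomial time.*

*(b) If $G$ is also $k\mathrm{Net}_t$-free, then for every pure profile $x$ there is a split tree whose singletons are exactly the events played by $x$.*

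The proof is in Appendix B. Part (b) does not use Fact 1.

## 4 From Independent Sets to Equilibria

Optimizing over correlation plans requires weights of both signs. The next lemma removes that obstacle. All proofs for this section are in Appendix C.

**Lemma 2.** *Let $\mathcal E$ be $\mathcal E^c$ or $\mathcal E^{\rm rel}$. For each $E\in\mathcal E$ one can compute in polynomial time a family $\mathcal P_E\subseteq\mathcal E$ that contains $E$ and of which every pure profile plays exactly one member.*

Together with Theorem 3(a), this gives our general algorithm.

**Theorem 4.** *Fix $n$ and $H\in\mathcal S$. Let $c$ be EFCE, EFCCE, or NFCCE, and let $\mathcal E$ be $\mathcal E^c$ or $\mathcal E^{\rm rel}$. In $n$-player games for which $G(\mathcal E)$ is $H$-free, a $c$-equilibrium that maximizes a given linear function on $\Xi(\mathcal E)$ can be computed exactly in polynomial time. It is returned as an explicit distribution over at most $|\mathcal E|+1$ pure profiles.*

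The *extension complexity* of a polytope is the least number of inequalities in a linear program, with auxiliary variables allowed, whose feasible set projects onto it. We can now state the dichotomy.

**Theorem 5.** *Fix $n\ge2$ and a finite set $\mathcal H$ of graphs. Consider the $n$-player perfect-recall games that avoid every pattern in $\mathcal H$.*

*(a) Suppose that $\mathcal H\cap\mathcal S\neq\emptyset$. Then a polynomial-size linear program for $\Xi$ can be constructed in polynomial time. An optimal EFCE, EFCCE, and NFCCE, for any linear objective on $\Xi$, can be computed in polynomial time.*

*(b) Suppose that $\mathcal H\cap\mathcal S=\emptyset$. Then maximizing social welfare is NP-hard for each of the three concepts. Moreover, $\Xi$ has extension complexity $2^{\Omega(\sqrt{|\Gamma|})}$ for infinitely many of these games.*

By Theorem 1, part (a) covers all triangle-free games. It also covers all games with public monitoring and a fixed number of players, however long the hidden action histories are.

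Theorem 4 reaches further than any compact description of the correlation plans can, including the correlation DAG of [27].

**Theorem 6.** *(a) There is an infinite family of pairwise pooling games, with each player moving at most once per play, in which $\Xi(\mathcal E^c)$ has extension complexity $2^{\Omega(\sqrt{|\Gamma|})}$ for all three concepts. The same bound holds in their three-player versions.*

*(b) Computing a welfare-maximizing EFCE is NP-hard in pairwise pooling games in which each player moves at most once per play.*

By Theorems 2 and 4, optimal NFCCE and EFCCE are tractable in all the two-player games of Theorem 6. All three concepts are tractable in the three-player versions.

## 5 Conclusions

We classified the finite sets of forbidden information patterns under which optimal EFCE, EFCCE, and NFCCE are tractable, for every fixed number of players. For such classes, tractability coincides with the existence of a small linear program, unless P = NP. Under conditions that depend on the solution concept, the two come apart.

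The exponents in our running times depend on the number of players and on the pattern, and they are very large. The results are therefore theoretical, and we report no experiments. Finding practical algorithms for small patterns is a natural next step.

## Broader Impact

These results clarify when a mediator can choose the best self-enforcing recommendations for several privately informed agents. The designer chooses the objective. The same methods could thus serve collusion or one favored party as readily as the common good.

## Appendix A: Patterns and Conflict Graphs

**Proof of Theorem 1.** (a) Distinct information sets with the same parent sequence are parallel. So a violation of triangle-freeness is a pattern $P_4$.

Conversely, take a pattern $J_1\rightleftharpoons I_1\rightleftharpoons J_2\rightleftharpoons I_2$. Follow the chains of information sets leading to $I_1$ and $I_2$ until they first differ. Since $I_1,I_2$ are parallel, this gives two distinct information sets with the same parent sequence, equal to or preceding $I_1$ and $I_2$ respectively. Do the same for $J_1,J_2$. The three connections persist, so the game is not triangle-free.

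(b) Connected information sets have signal histories that are comparable in the prefix order. Parallel information sets of one player have incomparable signal histories. Indeed, if the histories were comparable, then either one information set would equal or precede the other, or the player's own actions would first differ at a common information set.

Take a path in a parallel set, and a vertex $I$ on it with a shortest signal history. Moving along the path shows that this history is a prefix of all the others. So the owner of $I$ owns no other vertex of the path. Deleting $I$ leaves at most two paths, each involving fewer players. By induction, the path has at most $2^n-1$ vertices. ∎

**Proof of Lemma 1.** In each net, choose one corner as the center and ignore the opposite triangle edge. What remains of $F$ is a forest of $k$ subdivided claws, whose legs have at least $2t+2$ edges. Label each edge of this forest by an information set at which its ends conflict. We impose one rule. If some corner of a net conflicts with both other corners at one information set, we choose such a corner as the center and give that label to both of its triangle edges.

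*The labels form a parallel set.* Let edges $e,f$ have distinct labels $I,I'$ of the same player. If $\sigma(I)$ and $\sigma(I')$ conflict, the ends of $e$ and $f$ form a $K_4$, which $F$ does not contain.

Suppose that $I$ precedes $I'$. Both ends of $f$ take the same action at $I$, so some end of $e$ conflicts with both of them at $I$. These three events are the triangle of a net, and our rule applied to it. Hence all three visit $I'$, so they agree at $I$. This is a contradiction.

*Edges with the same label share a vertex.* Otherwise, let their ends take actions $a\ne a'$ and $\hat a\ne\hat a'$. Either $a\ne\hat a$ and $a'\ne\hat a'$, or $a\ne\hat a'$ and $a'\ne\hat a$. In both cases $F$ contains a 4-cycle, which is false.

If two edges with different labels share an event, that event visits both labels. An event cannot visit two parallel information sets of one player. So the labels belong to different players, and they are connected because the event is relevant.

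In each claw, let $I_0$ be a most frequent label among the three central edges. For each leg, list its labels from the center outward, merging repetitions and dropping $I_0$, which can occur only at the start. A label occurs at most twice on a leg, so each list has at least $t$ entries. The lists are disjoint, because a label shared by two legs lies on two central edges and therefore equals $I_0$. Each list is a path whose first entry is connected to $I_0$, and every connection is witnessed by an event of $F$. Different claws use different labels. This is the pattern $kS_t$. ∎

**Proof of Theorem 2.** (a) Suppose that $F$ is an induced $S_6$. Lemma 1 gives a pattern $S_2$, each edge of which has a witness in $F$. A witness visits information sets of both players, so in $\mathcal E^{\rm NFCCE}$ it has the form $\sigma(z)$. Different pattern edges have different witnesses, because an event visits at most one member of a parallel set per player.

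Distinct leaves in the same state give conflicting events, since their paths diverge at a player's node. It thus suffices to find three witnesses in one state, as these would form a triangle in $F$.

If the center of the pattern belongs to Player 1, its three edges provide them. Otherwise its three neighbors belong to Player 1 and lie in at most two states. Two of them share a state, and their four incident edges provide the witnesses.

If each player moves at most once per play, then $\mathcal E^{\rm EFCCE}\subseteq\mathcal E^{\rm NFCCE}$.

(b) Let $F_1,F_2$ be anticomplete induced copies of $S_6$. Call the trigger events of Players 1 and 2 *side events*. Each side event contains an action of Player 3. Every other event becomes a two-player NFCCE event, or the empty event, once Player 3's action is erased.

If two events of one copy conflict at Player 3's information set, the other copy contains no action of Player 3. This contradicts (a). So we may assume that Player 3's actions cause no conflicts in $F_1\cup F_2$.

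Each side event $E$ has a node $g(E)$ with two properties. The event contains all actions on the path to $g(E)$, and its trigger sequence is the triggered player's sequence at $g(E)$. For NFCCE, take the root. For EFCCE, take the node $h$ of the trigger's information set on the path to the leaf. For EFCE, take the child of $h$ under the trigger's action.

If side events are present, choose one, $E^*$, with deepest $g(E^*)$. Say it lies in $F_2$. A side event $E\in F_1$ does not conflict with $E^*$, and there is no chance. So $g(E)$ lies on the path to $g(E^*)$, and the trigger sequence of $E$ is contained in $E^*$. That sequence therefore causes no conflict within $F_1$.

Erase these trigger sequences, and Player 3's actions, from $F_1$. Adjacency is unchanged. The events remain distinct and nonempty, since the vertices of $S_6$ have distinct nonempty neighborhoods. We obtain an induced $S_6$ of two-player NFCCE events, contradicting (a). ∎

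## Appendix B: Correctness of the Decomposition

### B.1 Graph Lemmas

Fix a finite set of *terminals* in a graph. Call a vertex set *heavy* if it contains more than half of them. We use the path argument of Gyárfás [17].

**Fact 2.** *In a connected graph $G'$, every vertex $v$ is the start of an induced path $P$ such that $G'-N[P]$ has no heavy component.*

To see this, set $v_1=v$ and $C_0=V(G')$. While $G'-N[v_1,\dots,v_j]$ has a heavy component $C_j$, choose $v_{j+1}\in C_{j-1}\cap N(v_j)$ with a neighbor in $C_j$. The same argument applies if only some of the terminals lie in $G'$.

A more general form of the next lemma appears in [7].

**Lemma 3.** *If $G'$ is $S_t$-free and $\mathrm{Net}_t$-free, then there is a set $X$ of at most $3t+1$ vertices such that $G'-N[X]$ has no heavy component.*

*Proof.* Suppose not. For $|X|\le3t+1$, let $C(X)$ be the heavy component of $G'-N[X]$. It can only shrink when $X$ grows. Let $v_1,\dots,v_\ell$ be a path from Fact 2 in $C(\emptyset)$. Let $X_j$ consist of the first $t$ and last $t$ vertices of $v_1,\dots,v_j$.

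Take the least $j$ such that $C(X_j)$ meets $N[v_1,\dots,v_j]$. The index $\ell$ has this property, and necessarily $j>2t$. The set $C=C(X_{j-1}\cup\{v_j\})$ avoids $N[v_1,\dots,v_j]$, so it is a proper subset of $C(X_j)$. Choose $u\in C(X_j)\setminus C$ with a neighbor in $C$. Then $u$ is not among $v_1,\dots,v_j$, is adjacent to $v_{j-t}$, and has no neighbor in $X_j$.

Apply Fact 2 to $G'[C\cup\{u\}]$, starting from $u$, to obtain a path $P$. It has more than $t$ vertices, since otherwise $X_{j-1}\cup\{v_j\}\cup P$ would be a set as in the lemma. Let $v_\alpha$ and $v_\beta$ be the first and last neighbors of $u$ among $v_1,\dots,v_j$. Then $t<\alpha\le\beta\le j-t$. The paths $P$, $v_1\dots v_\alpha$, and $v_\beta\dots v_j$ contain an induced $\mathrm{Net}_t$ if $\beta=\alpha+1$, and an induced $S_t$ otherwise. ∎

The next lemma is the reduction to matching from [8].

**Lemma 4.** *(a) The particles of an orientation partition the vertices outside the closed interfaces. For each such particle $A$ there are at most three host vertices whose closed interfaces contain $N(A)\setminus A$. In particular, the particles are pairwise anticomplete.*

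*(b) Given a value for each particle, an orientation of maximum total value can be found in polynomial time.*

*Proof.* (a) At most one edge of a triangle is selected by both ends, which gives the partition. For the particle of a vertex, an edge, or a triangle, take the host vertices of that object. The allowed adjacencies then give the claim. In particular, a neighbor of $\eta(pqr)$ in $\eta(pq)$ lies in both interfaces of $pq$, so it lies in a closed one unless both ends select $pq$.

(b) Compare with the orientation in which nothing is selected. Each selected edge changes the value by an amount that depends only on the edge and on which ends select it. These changes add up, because each $\eta(p)$ and each $\eta(pqr)$ is absorbed by at most one edge.

For each host edge $pq$, add a new vertex $m_{pq}$ adjacent to $p$ and $q$. Orientations correspond to matchings of the resulting graph. Using $pq$ means that both ends select the edge, and using $pm_{pq}$ means that only $p$ does. Now apply a maximum-weight matching algorithm [11]. ∎

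### B.2 Conditioning on Few Sequences

Fix a pure profile $x$. Let $\mathcal E_x$ be the set of events it plays, and let $\Sigma_x=\Sigma\cap\mathcal E_x$. A sequence $s\in\Sigma_x$ *kills* an event if it conflicts with it, and kills a set of events if it kills some member. The events killed by no sequence of $\Sigma_x$ are exactly those in $\mathcal E_x$.

Define the *trace* of an event, and its set of *first killers*, by

$$T(E)=\{(I,a)\in\Sigma_x: E\text{ visits }I\},\qquad D(E)=\{(I,a)\in T(E):(I,a)\text{ is not a pair of }E\}.$$

For sets of events, take unions. Perfect recall gives three properties.

- **(P1)** $T(E)$ is closed under nonempty prefixes and is a union of at most $n$ chains. Also $|D(E)|\le n$, since a sequence can depart from $x$ for the first time only once.
- **(P2)** A sequence $s\in\Sigma_x$ kills $E$ if and only if it has a prefix in $D(E)$.
- **(P3)** If $E$ and $E'$ conflict, some $s\in T(E)\cap T(E')$ kills one of them.

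For (P3), let the conflict be at $I$. If $x$ plays $\sigma(I)$, take $x$'s sequence at $I$. Otherwise take $x$'s sequence at the first information set where $\sigma(I)$ departs from $x$.

The next two lemmas use duality in the manner of piercing theorems such as [3].

**Lemma 5.** *Let $\varepsilon>0$. Let $\mathcal F_1,\dots,\mathcal F_m$, with $m\le M$, be nonempty families of vertex sets of size at most $\rho$. At least one of the following holds.*

*(i) Some $R\subseteq\Sigma_x$ with $|R|\le2\rho n/\varepsilon$ kills all members of more than $\varepsilon M/2$ of the families.*

*(ii) There are distributions $\mu_j$ on $\mathcal F_j$ such that $\sum_j\Pr_{P\sim\mu_j}[s\text{ kills }P]\le\varepsilon M$ for all $s\in\Sigma_x$.*

*Proof.* If (ii) fails, the minimax theorem gives a distribution $\nu$ on $\Sigma_x$ with

$$\sum_j\ \min_{P\in\mathcal F_j}\ \Pr_{s\sim\nu}[s\text{ kills }P]>\varepsilon M.$$

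Each term is at most one, so more than $\varepsilon M/2$ terms are at least $\varepsilon/2$. Let $P$ belong to one of the corresponding families. By (P1) and (P2), some member of $D(P)$ is a prefix of $s\sim\nu$ with probability at least $\varepsilon/(2\rho n)$.

Let $R$ consist of the maximal sequences that are prefixes of $s\sim\nu$ with at least this probability. Their sets of extensions are disjoint, so $|R|\le2\rho n/\varepsilon$. By (P2), $R$ kills every such $P$. ∎

**Lemma 6.** *Let $\mathcal F$ be a family of connected vertex sets, each of size between $2$ and $\rho$. If no $k$ members are pairwise anticomplete, then some $R\subseteq\Sigma_x$ with $|R|\le2k^2\rho^2n^2$ kills all members.*

*Proof.* Assume that $\mathcal F$ is nonempty. Apply Lemma 5 with $m=M=1$ and $\varepsilon=1/(k^2\rho n)$. Alternative (i) is the claim.

Under (ii), sample $k$ members independently, and consider two of them, $P$ and $P'$. The trace $T(P)$ has at most $\rho n$ maximal elements. By (P2), it contains a killer of $P'$ with probability at most $\rho n\varepsilon=1/k^2$. By (P3) and a union bound, some sample has no edge between any two of its members. These members are also disjoint, since each is connected and has at least two vertices. This contradicts the hypothesis. ∎

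The key lemma says that conditioning can detach the neighborhood of any small set from the bulk of the terminals.

**Lemma 7.** *For all $n$, $d$, and $t\ge2$ there is a constant $b_1$ with the following property. Let $G_0$ be an $S_t$-free induced subgraph of $G$ with a set $Z$ of $K\ge2$ terminals. There is $R_1\subseteq\Sigma_x$ with $|R_1|\le b_1$ such that the following holds in $G_1=G_0-N(R_1)$.*

*For every set $X$ of at most $d$ vertices of $G_1$, there is $R_2\subseteq\Sigma_x$ with $|R_2|\le b_1$ such that every component of $G_1-N(R_2)$ that meets $N[X]$ has at most $0.9K$ terminals.*

*Proof.* Put

$$\varepsilon_1=\frac1{10tn},\qquad\varepsilon_2=\frac1{10(20+18d)t^2n^2}.$$

*Step 1: spreading the short paths.* Call an ordered pair of distinct terminals *close* if the current graph joins them by a path with at most $2t$ vertices. Start from $G_0$. Apply Lemma 5 with one family of such paths per close pair, and with $M=K^2$, $\rho=2t$, and $\varepsilon=\varepsilon_2$. Whenever (i) holds, delete $N(R)$ and repeat.

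Each round eliminates more than $\varepsilon_2K^2/2$ close pairs, so there are at most $2/\varepsilon_2$ rounds. We end with a set $R'\subseteq\Sigma_x$ of size at most $8tn/\varepsilon_2^2$, and a measure $\mu$ on short paths in $G_0-N(R')$. This measure gives mass one to each pair that is still close. Every sequence in $\Sigma_x$ kills mass at most $\varepsilon_2K^2$.

*Step 2: making neighborhoods light.* Call $s\in\Sigma_x$ *popular* if the paths $P$ with $s\in T(P)$ have mass at least $\varepsilon_1K^2$. Prefixes of popular sequences are popular. Let $R''$ be the set of maximal popular sequences. The total mass is at most $K^2$, and each $T(P)$ contains at most $2tn$ members of an antichain. Hence $|R''|\le2tn/\varepsilon_1=20t^2n^2$. Set $R_1=R'\cup R''$.

We claim that for every vertex $v$ of $G_1$,

$$\mu\{P\subseteq G_1: P\text{ meets }N[v]\}\le n\varepsilon_1K^2.\tag{2}$$

Such a path has at least two vertices, so it contains a neighbor $u$ of $v$. By (P3), some $s\in T(u)\cap T(v)$ kills $u$ or $v$. Both survive $R''$, so (P2) shows that $s$ is not popular. Hence $T(P)$ contains one of the at most $n$ minimal unpopular elements of $T(v)$. This proves (2).

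*Step 3: killing legs.* A *leg* of $v$ is an induced path on $t$ vertices in $G_1-v$ whose first vertex, and no other, is adjacent to $v$. Three pairwise anticomplete legs would form an induced $S_t$ with $v$. By Lemma 6, some $R_2\subseteq\Sigma_x$ with $|R_2|\le18dt^2n^2$ kills all legs of all $v\in X$.

Suppose that a component $C$ of $G_1-N(R_2)$ has more than $0.9K$ terminals and meets $N[v]$ for some $v\in X$. The graph $G_1[C\cup\{v\}]$ is connected. Every induced path in it that starts at $v$ has at most $t$ vertices, since otherwise $C$ would contain a leg. This has two consequences:

- All pairs of distinct terminals in $C$ are close.
- By Fact 2, there is a set $Y$ of at most $t$ vertices of $G_1$ such that every component of $G_1[C]-N[Y]$ has at most $K/2$ terminals.

So more than $0.9K\cdot0.4K=0.36K^2$ close pairs in $C$ are not joined in $G_1[C]-N[Y]$. Each path that $\mu$ assigns to such a pair is either killed by $R''\cup R_2$, or lies in $C$ and meets $N[Y]$. By Step 1 and (2), these paths have total mass at most

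$$(20+18d)t^2n^2\varepsilon_2K^2+tn\varepsilon_1K^2=0.2K^2.$$

This is a contradiction. The bounds on $|R_1|$ and $|R_2|$ depend only on $n,d,t$. ∎

### B.3 The Full Algorithm

**Proof of Theorem 3.** Every set $B(U)$ is independent by Lemma 4(a). The running time is polynomial by Lemma 4(b) and Fact 1. It remains to show that the algorithm does at least as well as an arbitrary profile $x$.

By Lemma 6, a set $R_0\subseteq\Sigma_x$ kills every induced $S_t$. Under the hypothesis of (b), we let it kill every induced $\mathrm{Net}_t$ as well. Its size is at most a constant $b_0$. Let $G_0=G-N(R_0)$. Take $b_1$ from Lemma 7 with $d=\max(d_t,3t+1)$, and set

$$K=10(2b_1+96n^2+1),\qquad b=b_0+K.$$

Call a cell *good* if it is a component of $G_0-N(Z)$ for some $Z\subseteq\Sigma_x$ with $|Z|\le K$. The set $R_0$ splits $V(G)$ into good cells that cover $\mathcal E_x$.

Let $U$ be a good cell with $|U|\ge2$, defined by $Z$. Since $U$ contains an edge, some $s\in\Sigma_x$ kills a vertex of $U$. We show how to cover $\mathcal E_x\cap U$ by smaller good cells.

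If $|Z|<K$, the split of $U$ by $\{s\}$ does this. Assume therefore that $|Z|=K$. The sequences in $Z$ are vertices of $G$, and no member of $\Sigma_x$ kills them. We use them as terminals.

*Choosing a decomposition.* Take $R_1$ from Lemma 7. Let $X$ and a strip decomposition be the output of Fact 1 on $G_1$, and take the corresponding $R_2$. Write $R^*=R_0\cup R_1\cup R_2$. Step 1 of the algorithm, with $R=R_0\cup R_1$ and $R'=R_2$, produces a decomposition of $G-N(R^*)$ in which every particle has at most $0.9K$ terminals.

Under the hypothesis of (b), we can take $X$ from Lemma 3 instead. Then every component of $G-N(R^*)$ has at most $0.9K$ terminals. In that case we use the decomposition with an edgeless host and one host vertex per component.

*Choosing an orientation.* For a host vertex $p$, consider the edges of $G$ that join different interfaces at $p$. No two of them are anticomplete. By Lemma 6, some $Q_p\subseteq\Sigma_x$ with $|Q_p|\le32n^2$ kills all of them. So at most one interface at $p$ contains a vertex that survives $Q_p$. Let $p$ select the corresponding edge, if there is one.

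Every vertex in a closed interface at $p$ is now killed by $Q_p$. Hence the particles cover $\mathcal E_x$. By Lemma 4(a), each particle $A$ has a set $Q_A\subseteq\Sigma_x$ with $|Q_A|\le96n^2$ such that

$$\text{every neighbor of $A$ that survives $R^*\cup Q_A$ lies in $A$.}\tag{3}$$

For an edgeless host, take $Q_A=\emptyset$.

*The pieces are good cells.* Let $C$ be a component of $G[A\cap U]-N(Q_A\cup\{s\})$. It is smaller than $U$ by the choice of $s$. Put

$$Z'=R_1\cup R_2\cup Q_A\cup\{s\}\cup(Z\cap A).$$

Then $|Z'|\le2b_1+96n^2+1+0.9K=K$, and $C$ is a connected subset of $G_0-N(Z')$.

Suppose that $C$ has a neighbor $v\notin C$ in $G_0-N(Z')$. By (3), $v\in A$. So $v\notin U$, since otherwise $v$ would belong to $C$. As $U$ is a component of $G_0-N(Z)$, the vertex $v$ is adjacent to some terminal $z\in Z$. This terminal survives $R^*\cup Q_A$ and is a neighbor of $v\in A$. Applying (3) again gives $z\in A$. Then $z\in Z'$ kills $v$, a contradiction. So $C$ is a component of $G_0-N(Z')$, and it is good.

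*Conclusion.* For each particle $A$, the set $Q_A\cup\{s\}$ splits $A\cap U$ into smaller good cells that cover $\mathcal E_x\cap A\cap U$. By induction on $|U|$, the set $B(U)$ weighs at least as much as $\mathcal E_x\cap U$ for every good cell $U$. Choosing $x$ to play a maximum-weight independent set proves (a).

Under the hypothesis of (b), the host is edgeless, and the pieces together form the proper split of $U$ by $R^*\cup\{s\}$. Recursively, we obtain a split tree whose singletons include $\mathcal E_x$. They form an independent set, and $\mathcal E_x$ is a maximal independent set. So the two sets are equal. ∎

## Appendix C: Equilibria, Linear Programs, and Lower Bounds

**Proof of Lemma 2.** First let $E$ be a sequence, or let $\mathcal E=\mathcal E^{\rm rel}$. List the pairs of $E$ player by player, each player's in order of play. Let $\mathcal P_E$ contain $E$ and, for each listed pair $(I,a)$ and each other action $a'$ at $I$, the event formed by the earlier pairs together with $(I,a')$. These events belong to $\mathcal E$. A profile plays exactly one of them, determined by its first disagreement with the list.

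In the remaining cases, $E$ comes from a leaf $z$. Fix an action at every chance node, consistently with $z$. If $E=\sigma(z)$, take the events $\sigma(z')$ for all leaves $z'$ consistent with these choices.

If $E=(\sigma_\tau,\sigma_{-i}(z))$, let $h$ be the node of the trigger's information set on the path to $z$, or the root for NFCCE. Let $g=h$, except that for EFCE $g$ is the child of $h$ under the trigger's action. Fix also a deviation $y$ with $y[z]=1$. Among the leaves $z'$ consistent with the chance choices, take:

- $\sigma(z')$ for each $z'$ that is not in the subtree of $g$;
- $(\sigma_\tau,\sigma_{-i}(z'))$ for each $z'$ in the subtree of $h$ with $y[z']=1$.

Every event of the second kind contains all players' actions on the path to $g$. So a profile that does not reach $g$ under the chance choices plays exactly one event of the first kind and none of the second. A profile that reaches $g$ plays none of the first kind and exactly one of the second. ∎

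**Proof of Theorem 4.** Choose $k$ and $t\ge2$ so that $H$ is an induced subgraph of $kS_t$. Consider rational weights $w$ on $\mathcal E$. For each $E$ with $w(E)<0$, add $|w(E)|$ to every member of $\mathcal P_E$. This makes all weights nonnegative and shifts the value of every profile by the same constant. Theorem 3(a) then finds an optimal profile. So we can optimize linear functions over the 0/1 polytope $\Xi(\mathcal E)$ in polynomial time.

By the equivalence of optimization and separation [16], we can also separate over $\Xi(\mathcal E)$. The inequalities (1) have polynomial encoding length. They can be separated by finding the best $y$ for each trigger, using backward induction over the player's own information sets. The feasible set is nonempty because Nash equilibria exist. The ellipsoid method therefore finds an optimal $\xi$ exactly.

The algorithmic Carathéodory theorem [16] writes $\xi$ as a convex combination of at most $|\mathcal E|+1$ vertices. Since $\Sigma\subseteq\mathcal E$, a pure profile can be read off from each vertex. ∎

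**Proof of Theorem 5.** (a) The games avoid some $kS_t$. By Lemma 1, $G=G(\mathcal E^{\rm rel})$ is $kS_{2t+2}$-free and $k\mathrm{Net}_{2t+2}$-free. The algorithmic claim follows from Theorem 4.

For the linear program, we use the flow formulation of a dynamic program [22]. Introduce a nonnegative variable for each split of $V(G)$, and for each proper split of each non-singleton cell. Let $\lambda_U$ be the sum of the variables of the splits that have $U$ as a part. Impose the following constraints:

- The variables of the splits of $V(G)$ sum to $1$.
- The variables of the proper splits of a non-singleton cell $U$ sum to $\lambda_U$.
- For every event $E$, $\ \xi[E]=\lambda_{\{E\}}$ and $\sum_{E'\in\mathcal P_E}\xi[E']=1$.

This program can be built in polynomial time. By Theorem 3(b), the correlation plan of every pure profile is feasible.

Conversely, take a feasible solution. Sample a split tree from the top, choosing each split with probability proportional to its variable. A cell occurs at most once as a part, because sizes decrease and the parts of a split are disjoint. By induction on decreasing size, $U$ occurs with probability $\lambda_U$. So the singletons form a random independent set with marginals $\xi$.

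Let $x$ be a profile that plays this set. The set has at most one member in each $\mathcal P_E$. By the last constraint, it has exactly one with probability one. If $x$ plays $E$, that member must be $E$. Hence the sampled set is $\mathcal E_x$, and $\xi\in\Xi$.

(b) We use subdivision, as in [2]. Let $\ell$ exceed the number of vertices of every graph in $\mathcal H$. For each $i\in\{1,\dots,m\}$, take a path with vertices $(i,1),\dots,(i,m)$. Join $(i,j)$ to $(j,i)$ for all $i<j$. Replace every edge by a path with $2\ell$ edges, and *mark* one edge on each joining path.

The resulting graph $F$ is bipartite, and each of its subgraphs with fewer than $\ell$ vertices lies in $\mathcal S$. So the game $\Gamma_F$ from the first example avoids $\mathcal H$. Its size is $O(m^2)$. Any further players never move.

A pure profile assigns a bit to each vertex of $F$. The profiles that agree across all unmarked edges correspond to the cuts of $K_m$. Their correlation plans span a face of $\Xi$. The probabilities of disagreement on the marked edges map this face linearly onto the cut polytope. That polytope has extension complexity $2^{\Omega(m)}$ [14], and taking faces and linear images does not increase extension complexity.

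Now take a Max-Cut instance on $\{1,\dots,m\}$. Give both players $m^2$ for agreement on an unmarked edge. Give them $1$ for disagreement on the marked edge of a pair $ij$ that is an edge of the instance. All other payoffs are zero.

A best pure profile agrees across all unmarked edges and encodes a maximum cut. Since payoffs are common, it is a Nash equilibrium, and hence an equilibrium of all three kinds. No distribution has higher welfare. So the optimal welfare determines the maximum cut value. ∎

**Proof of Theorem 6.** (a) Take the second example with $m$ even. Add one state for each edge $e$, in which Player 2 moves immediately at her information set for $e$. The game is pairwise pooling and has size $\Theta(m^2)$.

Write $\xi[v,e,j]$ for the probability that Player 1 announces $e$ at vertex $v$ and Player 2 chooses bit $j$ at $e$. Write $\xi[e,j]$ for the probability of the latter alone. These are coordinates of $\Xi(\mathcal E^c)$, since they come from leaves. In the three-player version they are linear functions of the trigger events of Player 3. For EFCE, sum over her recommended action.

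The inequalities $\xi[v,e,0]\ge0$ and $\xi[v,e,1]\le\xi[e,1]$ are valid for all $v\in e$. A pure profile makes all of them tight exactly when the following holds for all $v\in e$: vertex $v$ announces $e$ if and only if $e$ has bit $1$. So the coordinates $\xi[e,1]$ project this face onto the perfect matching polytope of $K_m$. Its extension complexity is $2^{\Omega(m)}$ [25].

(b) Let $F$ be a graph with $m$ vertices and independence number $\alpha$. Chance draws a uniformly random vertex $v$. Player 1 observes it and has three kinds of options.

- She chooses *in*, which ends the game with payoffs $(0,2)$.
- She chooses *out*. Player 2 then learns $v$ and chooses between payoffs $(0,0)$ and $(1,0)$.
- She announces an incident edge. Player 2 hears only the edge and names one endpoint. The payoffs are $(0,0)$ if she names $v$, and $(1,0)$ otherwise.

This game is pairwise pooling. In an EFCE, a recommendation of *in* at $v$ gives Player 1 zero. Conditional on that recommendation, Player 2 must therefore name $v$ at every incident edge with probability one. So in every profile of the support, the vertices that play *in* form an independent set. The welfare is at most $1+\alpha/m$.

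Conversely, take a maximum independent set. Let its vertices play *in*, and let Player 2 give them zero after every alternative. Let all other vertices play *out* and receive $1$. This is a Nash equilibrium with welfare $1+\alpha/m$. Hence the optimal EFCE welfare determines $\alpha$. ∎
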